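# Bent Reflow: Reaching Fisher–Rao Optimal Transport for One-Step Categorical Generation in Polynomially Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical reflow is meant to turn a categorical flow into a one-step generator that is optimal in the Fisher–Rao geometry. Its known guarantees say that the transport cost does not increase and that some iterate is nearly straight. The iterates can nevertheless stay far from optimal forever. We show that an arbitrarily small change removes this obstruction: in each round, bend the beginning of every geodesic along one random direction. For every distribution on strings of length $L$ over $K$ symbols, and from every initial coupling, the iterates then converge in total variation to the Fisher–Rao optimal transport map. With a bend of size $\delta$, error $\varepsilon$ is reached after $\mathrm{poly}(L,K,1/\delta,1/\varepsilon)$ exact rounds, although the target may have $K^L$ atoms. No noise injection, gradient constraint or transport solver is used. The proof rests on a quantitative Saks–Yu theorem: a map with separated values that is nearly monotone along random lines is nearly optimal, with polynomial dependence on the dimension and none on the number of values. The same result holds for Euclidean reflow from Gaussian noise to a finite data set.

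## 1 Introduction

Flow matching on the statistical manifold generates discrete data by moving random categorical distributions to the vertices of the simplex [2, 3]. Jia et al. [1] combine it with the reflow procedure of Liu et al. [4]. Their method, ReSFlow, retrains the flow on the geodesics joining its own inputs and outputs, with the aim of producing a geodesically optimal one-step generator. They prove that the transport cost is non-increasing and that the best of $N$ iterates is $O(1/N)$-straight.

These guarantees do not say which generator is obtained. A coupling is straight as soon as its paths do not collide, and in high dimension this is much weaker than optimality. Indeed, spherical reflow can keep a constant excess cost per token in every round (Section 3.1). In Euclidean space, the known remedies constrain the velocity to be a gradient or solve transport problems between rounds, and their guarantees of optimality are qualitative and need further assumptions [5–7].

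Our starting point is an observation in [1, Proposition 3.1]: paths that avoid each other in one geometry may cross in another. Jia et al. use it to choose a single geometry. It also suggests that a coupling which is stuck for one family of paths can be improved by another. *Can reflow reach optimal transport merely by varying its paths from round to round?*

For continuous data there is a barrier. Collisions involve two points at a time, so they test monotonicity, whereas optimality is cyclical monotonicity. A small rotation has the first property and lacks the second. For maps with finitely many values, Saks and Yu [8] proved that the two properties coincide. Their theorem concerns exact monotonicity at all pairs of points. Reflow provides only approximate monotonicity at typical pairs, and there are exponentially many values.

In this work we prove a version of the Saks–Yu theorem that tolerates such errors at polynomial cost (Theorem 3.2). We also find a chart of the simplex in which the Fisher–Rao cost to the vertices is bilinear and the prior of [1] is strongly log-concave. Together they show that reflow along slightly bent geodesics converges to the optimal map at a polynomial last-iterate rate (Theorem 3.1). As in [1], all statements concern exact population flows.

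## 2 Preliminaries

**Notations.** Let $M=(\mathbb S^{K-1}_+)^L$ and $n=L(K-1)$, and assume $n\ge2$. A string $y\in\{1,\dots,K\}^L$ is identified with the vertex $(e_{y_1},\dots,e_{y_L})\in M$. We write $a_-=\max(-a,0)$ and $\operatorname{clip}(a)=\min(1,\max(0,a))$. For matrices, $\|\cdot\|$ is the operator norm and $|\cdot|_F$ the Frobenius norm. The vector $g$ is uniform on the unit sphere of $\mathbb R^n$. The letters $C,c$ denote positive absolute constants.

### 2.1 Statistical Flow Matching

As in [1, 2], the prior $p_0$ draws each token independently and uniformly from the simplex and takes coordinatewise square roots. The target $q$ is any distribution on strings. The transport cost is the squared geodesic distance
$$d_{\mathbb S}(x,y)^2=\sum_{\ell=1}^L\arccos^2(x_{\ell,y_\ell}).$$
For a coupling $\gamma$ of $p_0$ and $q$, the *gap* $\Gamma(\gamma)$ is its expected cost minus the minimum over all couplings. The minimizer is unique and is induced by a map $T^\star$ (Section 3.2).

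### 2.2 Rectified Flow

Let $(X_t)_{t\in[0,1]}$ be an absolutely continuous random path with finite expected energy, and let $v(x,t)=\mathbb E[\dot X_t\mid X_t=x]$. A *rectified flow* of $X$ is an absolutely continuous process $Z$ with
$$\dot Z_t=v(Z_t,t)\ \text{ for a.e. }t,\qquad \operatorname{Law}(Z_t)=\operatorname{Law}(X_t)\ \text{ for all }t.$$
Such a process always exists by the superposition principle [9, Theorem 8.2.1]. It is the usual flow when the ODE has unique solutions. We use this weak notion, following [7], because a flow of diffeomorphisms cannot carry $p_0$ onto finitely many vertices. Our results hold for every choice of $Z$, made measurably in the past.

A round of *spherical reflow* draws $(X_0,Y)\sim\gamma$, forms the tokenwise geodesic $X_t=\operatorname{slerp}(X_0,Y;t)$, and returns $\operatorname{Law}(Z_0,Z_1)$. Related work is discussed in Appendix B.

## 3 Method

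### 3.1 Why Reflow Along Fixed Geodesics Stalls

**Proposition 3.1 (Persistent gap).** Let $K=2$ and let $L$ be even. There is a target $q$ for which every spherical reflow iterate $\gamma_k$, started from the independent coupling, has $\Gamma(\gamma_k)\ge cL$.

*Proof.* Write a token as $(\cos\frac{\pi u}2,\sin\frac{\pi u}2)$. Geodesics are linear in $u\in[0,1]$, and the prior density is $\frac\pi2\sin\pi u$. Group the tokens into independent pairs. Both tokens of a pair end at the same $B\in\{0,1\}$, with $\mathbb P(B=0)=1/4$.

Within a pair, $D_t=u_1(t)-u_2(t)$ satisfies $\dot D_t=-D_t/(1-t)$ along every geodesic, hence also along $Z$. The vector $(D_t/(1-t),u_1(t))$ has the same law for $X$ and $Z$. Letting $t\to1$ shows that reflow preserves the law of $(D_0,B)$, so $D_0$ and $B$ stay independent.

The optimal label is $B^\star=\mathbf 1\{u_1+u_2>a\}$, where $a<1$ is the lower quartile of $u_1+u_2$. The excess cost of the pair is
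$$\tfrac{\pi^2}2\,\mathbb E\big[|u_1+u_2-a|\,\mathbf 1\{B\ne B^\star\}\big]\ \ge\ \tfrac{\pi^2}8\,\mathbb E\max(|D_0|-a,0)>0.\qquad\square$$

### 3.2 A Chart That Linearizes the Cost

Let $\Pi$ be the orthogonal projection of $\mathbb R^K$ onto $\mathbf 1^\perp$. Token by token, define
$$\Theta(x)=-\Pi\,(\arccos^2x_1,\dots,\arccos^2x_K),\qquad \bar y=\Pi y .$$
Both lie in $(\mathbf 1^\perp)^L\cong\mathbb R^n$. Because $y$ is one-hot, there is a function $b$ with
$$d_{\mathbb S}(x,y)^2=b(x)-\langle\Theta(x),\bar y\rangle. \tag{1}$$
Appendix A shows that $\Theta$ maps the interior of $M$ diffeomorphically onto a convex set $\Omega$ containing the closed ball of radius $K^{-1/2}$ about $0$.

Minimizing the cost thus means maximizing $\mathbb E\langle\Theta(X_0),\bar Y\rangle$. By Kantorovich duality there are weights $w_y$ such that
$$T^\star(x)=\arg\max_{y\in\operatorname{supp}q}\{\langle\Theta(x),\bar y\rangle-w_y\},$$
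and the maximizer is almost surely unique.

### 3.3 Reflow Along Bent Geodesics

Fix $\delta\in(0,1)$ and any coupling $\gamma_0$ of $p_0$ and $q$. Round $k$ has two stages.

**Stage 1: Training.** Draw one fresh direction $g$, shared by all pairs. For $(X_0,Y)\sim\gamma_k$, use the path
$$
\begin{aligned}
\Theta(X_t)&=(1-t)\,\Theta(X_0)+t\,\frac{\langle g,\bar Y\rangle}{\sqrt{KL}}\,g, &&0\le t\le\delta,\\
X_t&=\operatorname{slerp}\Big(X_\delta,Y;\frac{t-\delta}{1-\delta}\Big), &&\delta\le t\le1 .
\end{aligned}\tag{2}
$$
The first leg is a convex combination of two points of $\Omega$, so the path stays in $M$. As $\delta\to0$, it tends uniformly to the geodesic of [1]. The velocity is fitted by the usual least-squares regression.

**Stage 2: Recoupling.** Let $Z$ be a rectified flow of (2), and set $\gamma_{k+1}=\operatorname{Law}(Z_0,Z_1)$.

**Inference.** After $N$ rounds, apply the one-step rule of [1] to $\gamma_N$. That is, set $v(x,0)=\mathbb E[\log_xY\mid X_0=x]$ and output, for each token, the index of the largest squared coordinate of $\exp_xv(x,0)$. Call the resulting string $G_N(x)$.

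### 3.4 Theoretical Guarantees of Bent Reflow

All proofs are in Appendices A and C.

**Theorem 3.1 (Polynomial convergence to the Fisher–Rao optimal map).** There are absolute constants $C,c>0$ such that the following holds for all $K,L,q,\gamma_0,\delta$ and $N\ge1$. The gap $\Gamma(\gamma_k)$ is non-increasing, and
$$\mathbb E\Big[\Gamma(\gamma_N)+\gamma_N\{Y\ne T^\star(X_0)\}+p_0\{G_N\ne T^\star\}\Big]\le\Big(\frac{KL}\delta\Big)^CN^{-c},$$
where the expectation is over the directions. All three terms also tend to zero almost surely.

The errors refer to the whole string, and the second term dominates the total variation distance to the optimal coupling. The straightness defect $S_{\mathbb S}+V_{\mathbb S}$ of [1] is the cost decrease in an ordinary spherical round, so at $\gamma_N$ it is at most $\Gamma(\gamma_N)$.

The theorem follows from a statement that does not involve flows.

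**Definition 3.1 (Regular pairs).** Let $p=e^{-V}$ be a probability density on an open convex set $\Omega\subset\mathbb R^n$, let $X\sim p$, and let $q$ have finite support $\mathcal Y\subset\mathbb R^n$. The pair $(p,q)$ is *$\Lambda$-regular* if $2\le n\le\Lambda$ and:

- **(R1)** $V\in C^2(\Omega)$, $D^2V\succeq\Lambda^{-1}I$, and $\mathbb E|X|^4\le\Lambda^4$.
- **(R2)** There is a 1-Lipschitz function $r:\mathbb R^n\to[0,1]$, positive exactly on $\Omega$, with $|x|+|\nabla V(x)|\le1/r(x)$ on $\Omega$ and $\mathbb P(r(X)\le\rho)\le\Lambda\rho^2$ for all $\rho>0$.
- **(R3)** $|y|\le\Lambda$ and $|y-y'|\ge1/\Lambda$ for distinct $y,y'\in\mathcal Y$.

For a coupling $\gamma$ of such a pair, put $\Gamma(\gamma)=\max_{\gamma'}\mathbb E_{\gamma'}\langle X,Y\rangle-\mathbb E_\gamma\langle X,Y\rangle$. By (1), this agrees with the earlier gap. Given $g$, let $(X,Y)$ and $(X',Y')$ be samples of $\gamma$ that lie on the same line parallel to $g$ and are independent given that line. Define the *line defect*
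$$\mathcal E_\lambda(\gamma,g)=\mathbb E\big(\langle X-X',Y-Y'\rangle+\lambda|X-X'|^2\big)_-,\qquad \mathcal E_\lambda(\gamma)=\mathbb E_g\,\mathcal E_\lambda(\gamma,g).$$

**Theorem 3.2 (Quantitative Saks–Yu theorem).** There is an absolute constant $C$ with the following property. Let $\gamma$ be a coupling of a $\Lambda$-regular pair, and let $0\le\lambda\le\Lambda$ and $0<\varepsilon\le1$. Then
$$\mathcal E_\lambda(\gamma)\le(\varepsilon/\Lambda)^C\quad\Longrightarrow\quad\Gamma(\gamma)\le\varepsilon .$$

The number of atoms does not appear. Some discreteness is necessary: if $X$ is a planar standard Gaussian and $Y$ is its rotation by $\pi/4$, the defect is zero and the gap is positive.

*Proof sketch.* Smooth $\mathbb E[Y\mid X=x]$ at a small scale $\sigma$. Because the values are separated, the Jacobian essentially vanishes outside a set of probability $O(\sigma)$. A divergence identity bounds its distance from the positive semidefinite matrices in $L^2$, uniformly in $\sigma$. That distance is therefore $O(\sqrt\sigma)$ in $L^1$. A Monge–Ampère inequality turns this information about typical points into global near-optimality.

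The same argument applies to Euclidean rectified flow. There the bent path is $X_t=(1-t)X_0+t\langle g,Y\rangle g$ on $[0,\delta]$, followed by the constant-speed segment to $Y$.

**Theorem 3.3 (Gaussian noise and finite data).** Let $p=\mathcal N(0,I_n)$ with $n\ge2$, and let $q$ satisfy (R3) with $\Lambda\ge8(n+1)$. Let $T^\star$ be the Brenier map from $p$ to $q$. From every initial coupling, bent Euclidean reflow satisfies
$$\mathbb E\big[\Gamma(\gamma_N)+\gamma_N\{Y\ne T^\star(X_0)\}\big]\le(\Lambda/\delta)^CN^{-c}.$$

## 4 Conclusion

Reflow along fixed geodesics need not approach optimal transport. An arbitrarily short random bend makes it do so for every categorical target, in polynomially many rounds. The reason is that, for separated targets, optimality can be certified by comparing two points on a random line. It would be interesting to determine the best exponents, and to find a version of the argument for learned velocities.

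## Appendix A. The Statistical Manifold in the Cost Chart

**Lemma A.1 (Convexity and log-concavity).** The map $\Theta$ is a diffeomorphism from the interior of $M$ onto an open convex set $\Omega$ containing all vectors of norm at most $K^{-1/2}$. Each coordinate of $\Theta^{-1}$ is 1-Lipschitz. The laws of $\Theta(X_0)$ and $\bar Y$ form a $25K^4L^3$-regular pair.

*Proof.* Consider first a single token. Put $h_i=\pi^2/4-\arccos^2x_i$, so that $\Theta(x)=\Pi h$, and define $G$ by $x_i^2=G(h_i)$. For one coordinate, with $\theta=\arccos x$, we have $dh/dx=2\theta/\sin\theta\ge2$, hence $h\ge2x$. Euler's product for the sine gives
$$G'(h)=\frac{\sin2\theta}{2\theta}=\prod_{j\ge1}\frac{4h+(j^2-1)\pi^2}{j^2\pi^2}.$$
Thus $G$ is increasing and convex, and $\varphi=\log G'$ satisfies
$$0<\varphi'(h)\le\frac1h+\frac3{\pi^2}\le\frac2h\le\frac1x,\qquad \varphi''(h)\le-\frac1{h^2}\le-\frac{16}{\pi^4}. \tag{3}$$

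*The domain.* Let $\Omega_1$ be the image under $\Pi$ of the open convex set $\{h\in(0,\pi^2/4)^K:\sum_iG(h_i)<1\}$. Since $G$ is increasing and $G(\pi^2/4)=1$, each $\xi\in\Omega_1$ has a unique lift $h=\xi+\tau(\xi)\mathbf 1$ in $(0,\pi^2/4)^K$ with $\sum_iG(h_i)=1$. The lift is smooth by the implicit function theorem. Conversely, every such $h$ projects into $\Omega_1$. Hence $\Theta$ is a diffeomorphism onto $\Omega_1$.

If $|\xi|\le K^{-1/2}$, some translate of $\xi$ along $\mathbf 1$ has all entries in $(0,\frac32K^{-1/2})$. Since $G(h)\le h^2/4$, it follows that $\xi\in\Omega_1$.

*Derivatives of the lift.* Move $\xi$ along a line with unit direction $z$. Put $u=\dot h=z+\dot\tau\mathbf 1$ and $a_i=G'(h_i)/\sum_jG'(h_j)$. Differentiating $\sum_iG(h_i)=1$ twice gives
$$\sum_ia_iu_i=0,\qquad u_i=z_i-\sum_ja_jz_j,\qquad \ddot h_i=\ddot\tau\le0 .$$
In particular $|u|\ge1$ and $|u_i|\le2$, so $|\dot x_i|\le1$.

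*The density.* The vector $(G(h_i))_i$ is uniform on the simplex. In the coordinates $(\xi_i-\xi_K)_{i<K}$, the Jacobian of $(G(h_i))_{i<K}$ is $\operatorname{diag}(G'(h_i))(I-\mathbf 1a^\top)$, with indices below $K$. Its determinant is $\prod_{i\le K}G'(h_i)/\sum_{i\le K}G'(h_i)$. Therefore, up to a constant,
$$-V=F(\varphi(h_1),\dots,\varphi(h_K)),\qquad F(s)=\sum_is_i-\log\sum_ie^{s_i}.$$
The function $F$ is concave, and its partial derivatives here equal $1-a_i$. By (3),
$$\ddot V\ge\frac{16}{\pi^4}\sum_i(1-a_i)u_i^2,\qquad|\dot V|\le\frac{2K}{\min_ix_i}.$$
If every $a_i\le1/2$, the sum is at least $|u|^2/2$. If instead, say, $a_1>1/2$, then $\sum_ia_iu_i=0$ gives $|u_1|\le\max_{i>1}|u_i|$, and the sum is at least $|u|^2/4$. In both cases $\ddot V\ge4/\pi^4>1/25$.

*The product.* Take $\Omega=\Omega_1^L$, on which $|\xi|\le3KL$. This gives (R1). Let $r=\min_{\ell,i}x_{\ell,i}/(5KL)$ on $\Omega$ and $r=0$ elsewhere. This function is 1-Lipschitz, and $|\xi|+|\nabla V|\le1/r$. Since $\mathbb P(x_{\ell,i}\le s)\le Ks^2$, a union bound gives $\mathbb P(r\le\rho)\le25K^4L^3\rho^2$, which is (R2). Finally, $|\bar y|\le\sqrt L$ and $|\bar y-\bar y'|\ge\sqrt2$ give (R3). $\square$

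## Appendix B. Related Work

Cost contraction and the $O(1/N)$ straightness bound originate in [4] and were carried to the sphere in [1]. Liu [5] proposed gradient velocities as a route to optimal transport. Hertrich, Chambolle and Delon [6] showed that this can fail, and studied noise injection. Chambolle and Hertrich [7] alternate reflow with minibatch optimal transport. Their limit points are cyclically monotone up to the batch size, and are optimal under a gradient constraint and support conditions. Iterated bridge matching [15] converges to an entropically regularized plan. For finite targets, Pierret et al. [16] show that the first flow map need not be monotone, and Pham et al. [17] study when one reflow is straight. We know of no earlier rate of convergence to unregularized optimal transport for a reflow scheme that changes only the deterministic interpolation paths.

The exact statement behind Theorem 3.2 is due to Saks and Yu [8]. Archer and Kleinberg [13] reformulated it through local monotonicity and the absence of circulation, and our proof quantifies these two conditions. Minors of monotone maps are studied by Alberti and Ambrosio [14]. Lemma C.3 adapts Cordero-Erausquin's transport argument [12] to the measure-preserving factor in Brenier's polar factorization [10]. That one-dimensional rectification is the monotone rearrangement is known [4, 6], and rearranging along successive directions is in the spirit of Steiner symmetrization [18].

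## Appendix C. Bent Reflow Proofs

Section C.1 collects three lemmas. Section C.2 bounds the progress of one round, Section C.3 proves Theorem 3.2, and Section C.4 derives the rates. We write $a\lesssim b$, or $a=O(b)$, when $|a|\le\Lambda^Cb$ for an absolute constant $C$. The vector $\omega$ is uniform in the unit ball of $\mathbb R^n$. It satisfies $\mathbb E\,\omega\omega^\top=I/(n+2)$, and its coordinates have density at most $n$.

### C.1 Geometric and Probabilistic Preliminaries

**Lemma C.1 (Mixed labels are detectable).** Let $2\le n\le\Lambda$, and let $Y$, jointly distributed with $\omega$, take values in a set $\mathcal Y$ satisfying (R3). Suppose no value has probability above $0.9$. If $(\omega',Y')$ is an independent copy, then $F=\langle\omega-\omega',Y-Y'\rangle$ satisfies $\mathbb E|F|\ge\Lambda^{-C}$.

*Proof.* Write $Y=b+B\omega+R$, where $\mathbb ER=0$ and $\mathbb ER\omega^\top=0$. Then $\|B\|\le(n+2)\Lambda$. Let $H=-\langle\omega,R'\rangle$, where $R'$ is the residual of the copy. Expanding $F$ into four terms, only $-\langle\omega,Y'\rangle$ correlates with $H$. This gives $\mathbb EFH=\mathbb EH^2=\mathbb E|R|^2/(n+2)$, and hence $\mathbb EF^2\ge\mathbb E|R|^2/(n+2)$.

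Choose $\mathcal Y_1\subset\mathcal Y$ with probability in $[0.1,0.9]$, and put
$$f(z)=\operatorname{clip}\big(3\Lambda\operatorname{dist}(b+Bz,\mathcal Y_1)-1\big),\qquad\theta=\mathbb P\big(|R|\ge1/(3\Lambda)\big).$$
When $|R|<1/(3\Lambda)$, we have $f(\omega)=\mathbf 1\{Y\notin\mathcal Y_1\}$ and $\nabla f(\omega)=0$. The Poincaré inequality $\operatorname{Var}f(\omega)\le\mathbb E|\nabla f(\omega)|^2$ on the unit ball [19] gives
$$0.3\le\sqrt\theta+\sqrt{\operatorname{Var}f(\omega)}\le(1+3\Lambda\|B\|)\sqrt\theta .$$
Thus $\mathbb E|R|^2\ge\theta/(9\Lambda^2)\ge\Lambda^{-C}$. The claim follows because $|F|\le4\Lambda$. $\square$

For an $n\times n$ matrix $J$ with symmetric part $P$ and skew part $A$, define
$$\operatorname{def}(J)=|A|_F+\lambda_{\min}(P)_-,\qquad Q(J)=(\operatorname{tr}J)^2-\operatorname{tr}(J^2),\qquad\operatorname{neg}(J)=\mathbb E_g\langle Jg,g\rangle_- .$$
The function $\operatorname{def}$ is convex, subadditive, and at most $(n+1)\|J\|$.

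**Lemma C.2 (Random planes).** For $n\ge2$,
$$\operatorname{def}(J)^2\le6n^5\Big(Q(J)+6n^2\|J\|^{3/2}\operatorname{neg}(J)^{1/2}\Big).$$

*Proof.* Assume $a=\|J\|>0$. Put $\epsilon=3a^{3/2}\operatorname{neg}(J)^{1/2}$ and $\tilde Q=Q(J)+2n^2\epsilon$. Restrict the quadratic form $P$ to a uniformly random two-dimensional subspace. Let $f$ be the determinant of the restriction and $b$ the negative part of its smaller eigenvalue.

If $b>0$, the form is at most $-b/2$ on unit vectors within angle $\sqrt{b/(4a)}$ of the corresponding eigenline. These make up a fraction at least $b/(\pi a)$ of the circle. Hence $\operatorname{neg}(J)\ge\mathbb Eb^2/(2\pi a)$. Since $f\ge-ab$, we obtain $\mathbb Ef_-\le\epsilon$.

Summing the $2\times2$ principal minors of $P$ in a random orthonormal basis gives
$$Q(J)=n(n-1)\,\mathbb Ef+|A|_F^2 .$$
It follows that $\tilde Q\ge n^2\epsilon$ and $\mathbb E|f|+|A|_F^2\le\tilde Q$.

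As a function of an orthonormal pair $(g,h)$, $f$ lies in the span of the monomials $g_ig_jh_kh_l$. This space is invariant under the orthogonal group and has dimension $D\le n^4$. By transitivity of the group, the squares of an $L^2$-orthonormal basis sum to $D$ at every point. Therefore $\|f\|_\infty^2\le D\,\mathbb Ef^2\le D\|f\|_\infty\mathbb E|f|$, so $\|f\|_\infty\le n^4\tilde Q$.

Let $\beta=\lambda_{\min}(P)_-$, and suppose $\beta>0$. If $\lambda_{\max}(P)\ge\beta/(2n)$, the plane spanned by the extreme eigenvectors gives $\beta^2\le2n\|f\|_\infty\le2n^5\tilde Q$. Otherwise $\operatorname{tr}P\le-\beta/2$, so $\operatorname{neg}(J)\ge\beta/(2n)$ and $\beta^2\le n\epsilon\le\tilde Q$. Now use $\operatorname{def}(J)^2\le2|A|_F^2+2\beta^2$. $\square$

The next lemma uses the following theorem of Brenier [10] and McCann [11, Theorem 4.4]. For probability densities $\nu$ and $p$ with finite second moments, there is a convex function $\psi$ whose gradient pushes $\nu$ to $p$ and maximizes the expected inner product among all couplings. Moreover, $\nu=p(\nabla\psi)\det H$ holds $\nu$-a.e., where $H$ is the density of the absolutely continuous part of $D^2\psi$.

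**Lemma C.3 (From typical points to global optimality).** Assume (R1). Let $U:\mathbb R^n\to\mathbb R^n$ be Lipschitz and $C^1$, with $\det DU\ne0$ a.e. Let $P$ and $A$ be the symmetric and skew parts of $DU$. Let $\chi:\mathbb R^n\to[0,1]$ be Lipschitz with compact support in $\Omega$, and suppose $P\succeq\frac\eta2I$ on that support, where $\eta>0$. Then there is a map $\Phi$ such that $\Phi(X)\sim p$, the coupling $(\Phi(X),U(X))$ is optimal, and
$$\frac1{2\Lambda}\,\mathbb E\big[\chi\,|\Phi(X)-X|^2\big]\le2\Lambda\|\nabla\chi\|_{L^{4/3}(p)}+\frac{2n}\eta\,\mathbb E\big[\chi\,|A|_F\big].$$

*Proof.* By the area formula, $U(X)$ has a density $\nu$, and $\nu(U(x))\ge p(x)/|\det DU(x)|$ for a.e. $x$. Take $\psi$ as above, set $\Phi=\nabla\psi\circ U$, and write $H$ for $H(U(x))$. Almost everywhere on the support of $\chi$,
$$V(\Phi(x))-V(x)\le\log(\det H\,\det DU)\le\operatorname{tr}(HP)-n+\frac{2n}\eta|A|_F. \tag{4}$$
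For the second inequality, use $\det DU\le(1+2|A|_F/\eta)^n\det P$, and apply $\log s\le s-1$ to the eigenvalues of $P^{1/2}HP^{1/2}$.

The map $U$ is a local diffeomorphism near $\operatorname{supp}\chi$. So the compact set $U(\operatorname{supp}\chi)$ lies in the interior of $\operatorname{supp}\nu$, where $\psi$ is finite and locally Lipschitz. Mollify $\psi$ there to obtain $\psi_j$, and put $\Phi_j=\nabla\psi_j\circ U$. Symmetric and skew matrices are orthogonal, so on $\operatorname{supp}\chi$,
$$\operatorname{div}\Phi_j=\operatorname{tr}\big(D^2\psi_j(U)\,P\big)\ge0 .$$
Almost everywhere, $D^2\psi_j(U)\to H$ and $\Phi_j\to\Phi$, the latter boundedly. Fatou's lemma and integration by parts give
$$\mathbb E\big[\chi(\operatorname{tr}(HP)-n)\big]\le\mathbb E\big[\chi\langle\nabla V,\Phi-X\rangle-\langle\nabla\chi,\Phi-X\rangle\big].$$
Combine this with (4) and the bound $V(\Phi)-V(x)-\langle\nabla V(x),\Phi-x\rangle\ge|\Phi-x|^2/(2\Lambda)$. Hölder's inequality and $\|\Phi-X\|_{L^4(p)}\le2\Lambda$ finish the proof. $\square$

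### C.2 Transport-Cost Contraction

**Lemma C.4 (Progress in one round).** Let $\gamma^+$ be obtained from $\gamma$ by a bent round with direction $g$. Then
$$\Gamma(\gamma^+)\le\Gamma(\gamma)-\tfrac12\mathcal E_\lambda(\gamma,g).$$
On the sphere, $\lambda=(1-\delta)\sqrt{KL}/\delta$ and the defect is computed in the chart $\Theta$. In the Euclidean case, $\lambda=(1-\delta)/\delta$.

*Proof.* We treat the sphere. The Euclidean proof is the same, with $\Theta$ the identity, $\bar y=y$, and $\sqrt{KL}$ replaced by $1$.

Let $X=\Theta(X_0)$ and $\alpha=\langle g,\bar Y\rangle$. On the first leg use the time $s=t/((1-t)\sqrt{KL})$, which runs up to $S=1/\lambda$. Put
$$W_s=\frac{\Theta(X_t)}{1-t}=X+s\alpha g,\qquad\Xi_s=\frac{\Theta(Z_t)}{1-t}.$$
The function $\Theta$ is $C^1$ up to the boundary. By the chain rule, $d\Xi_s/ds=a(s,\Xi_s)\,g$, where $a(s,w)=\mathbb E[\alpha\mid W_s=w]$. Both processes thus move along lines parallel to $g$, and they have the same marginals.

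*The first leg sorts each line.* Condition on a line and identify it with $\mathbb R$. The distribution function of $W_s$ is
$$F(s,w)=\sum_yF_y(w-s\langle g,\bar y\rangle),\qquad F_y(w)=\mathbb P(X\le w,\ Y=y).$$
Each $F_y$ is Lipschitz, because the conditional density of $X$ is log-concave and hence bounded. So $F$ is Lipschitz, and $\partial_sF+a\,\partial_wF=0$ almost everywhere. Since $\Xi_s$ has a density, almost surely $(s,\Xi_s)$ avoids the exceptional set for a.e. $s$. Hence $F(s,\Xi_s)$ is constant in $s$.

Thus $(\Xi_0,\Xi_S)$ is the monotone coupling of the laws of $X$ and $W_S$ on the line, and it minimizes the quadratic cost. One competitor draws two independent copies of $(X,W_S)$, exchanges their endpoints if they are out of order, and returns one at random. Its cost is
$$\mathbb E|W_S-X|^2-\mathbb E\langle X-X',W_S-W_S'\rangle_- .$$
Averaging over the lines gives
$$\mathbb E|\Xi_S-\Xi_0|^2\le S^2\,\mathbb E\alpha^2-S\,\mathcal E_\lambda(\gamma,g). \tag{5}$$

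*The second leg does not increase the cost.* As in [1, 4], the Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E\,d_{\mathbb S}(Z_\delta,Z_1)^2\le(1-\delta)\int_\delta^1\mathbb E|v(X_t,t)|^2\,dt\le\mathbb E\,d_{\mathbb S}(X_\delta,Y)^2 .$$
By (1) and equality of the marginals,
$$\mathbb E\langle\Xi_S,\bar Z_1\rangle\ge\mathbb E\langle W_S,\bar Y\rangle=\mathbb E\langle X,\bar Y\rangle+S\,\mathbb E\alpha^2. \tag{6}$$
Finally, $\Xi_S-\Xi_0$ is parallel to $g$, and $\langle g,\bar Z_1\rangle$ has the law of $\alpha$. So (5) yields
$$\mathbb E\langle\Xi_S-\Xi_0,\bar Z_1\rangle\le\frac{\mathbb E|\Xi_S-\Xi_0|^2}{2S}+\frac S2\,\mathbb E\alpha^2\le S\,\mathbb E\alpha^2-\tfrac12\mathcal E_\lambda(\gamma,g).$$
Subtracting this from (6) proves the lemma. $\square$

### C.3 Proof of the Quantitative Saks–Yu Theorem

The hypotheses persist when $\Lambda$ increases. Replacing $\Lambda$ by $(\Lambda/\varepsilon)^7$, we may assume $\Lambda\ge100$, and it suffices to prove $\Gamma(\gamma)\le1/\Lambda$. Set
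$$\rho=\Lambda^{-20},\qquad\sigma=\Lambda^{-C_1},\qquad\tau=\sigma^{1/8},$$
where the absolute constant $C_1\ge200$ is chosen at the end. No implied constant below depends on $C_1$. Assume $\mathcal E_\lambda(\gamma)\le\sigma^{12}$.

Let $Y_x$ denote a sample from $\gamma(\cdot\mid X=x)$, drawn independently at each use. For $x\notin\Omega$, let it be a fixed element of $\mathcal Y$. Write $\mathbb E_j$ for expectation restricted to the event $\{r(X)\ge j\rho\}$, and put $\zeta_j=\operatorname{clip}(r/\rho-j)$. For $j\ge1$, (R2) has the following consequences.

- The function $\zeta_jp$ is Lipschitz with compact support in $\Omega$, and $|\nabla(\zeta_jp)|\le(2/\rho)\,p\,\mathbf 1\{r\ge j\rho\}$ a.e.
- If $r(x)\ge\rho$ and $|a|\le\rho/2$, then $p(x+a)/p(x)\in[1/3,3]$.

In particular, for $f\ge0$ and $|a|\le\rho/2$,
$$\mathbb E_{j+1}f(X+a)\le3\,\mathbb E_jf(X). \tag{7}$$

Let $k_a$ be the probability kernel proportional to $\max(1-|z|^2/a^2,0)$. Let $m_a$ be the convolution of $x\mapsto\mathbb EY_x$ with $k_a$. Then $m_a$ is $C^1$, $|m_a|\le\Lambda$, and
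$$Dm_a(x)=\frac{n+2}a\,\mathbb E\big[Y_{x+a\omega}\,\omega^\top\big]. \tag{8}$$

*Step 1 (Localizing the defect).* Define
$$\kappa(x,x')=\mathbb E\big(\langle x-x',Y_x-Y_{x'}\rangle+\lambda|x-x'|^2\big)_-,$$
$$\bar\kappa(x)=\mathbf 1\{r(x)\ge\rho\}\ \mathbb E_g\int_{|u|\le\rho/2}\kappa(x,x+ug)\,du .$$
With $p_g(x)=\int p(x+ug)\,du$, the line defect is
$$\mathcal E_\lambda(\gamma)=\mathbb E\int\frac{p(X+ug)}{p_g(X)}\,\kappa(X,X+ug)\,du .$$
The set $\{r\ge\rho\}$ meets each line in length at most $2/\rho$. So the event $\{r(X)\ge\rho,\ p(X)<\sigma^6p_g(X)\}$ has probability at most $2\sigma^6/\rho$, and on it we use $\kappa(x,x')\le2\Lambda|x-x'|$. On the rest of $\{r(X)\ge\rho\}$, the weight in the last integral is at least $\sigma^6/3$ for $|u|\le\rho/2$. Hence
$$\mathbb E\,\bar\kappa(X)\lesssim\sigma^6+\sigma^{-6}\mathcal E_\lambda(\gamma)\lesssim\sigma^6. \tag{9}$$
Suppose $(a,u,g)$ is independent of $X$ and $|a|,|u|\le\rho/2$. Suppose also that the scalar $u$ is independent of $g$ and has density $O(1/\sigma)$. The vector $a$ may depend on both. Then (7) and (9) give
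$$\mathbb E_2\,\kappa(X+a,\,X+a+ug)\lesssim\sigma^5. \tag{10}$$

*Step 2 (Most balls have a dominant label).* Call $x$ *pure* if $Y_{x+\sigma\omega}$ takes some value $y^*(x)$ with probability above $0.9$, and *mixed* otherwise. Let
$$F_x=\langle\omega-\omega',\,Y_{x+\sigma\omega}-Y_{x+\sigma\omega'}\rangle .$$
By (8), $\mathbb EF_x=\frac{2\sigma}{n+2}\operatorname{div}m_\sigma(x)$. Integration by parts gives $\mathbb E[\zeta_2(X)F_X]\lesssim\sigma$.

The vector $\Delta=\sigma(\omega'-\omega)$ has a radially non-increasing density. So the density $f$ of $|\Delta|$ satisfies
$$uf(u)/n\le\mathbb P(|\Delta|\le u)\le\min\{1,(u/\sigma)^n\}\le u/\sigma ,$$
and (10) applies to $\Delta$. Since
$$\mathbb E(F_x)_-\le\sigma^{-1}\mathbb E\,\kappa(x+\sigma\omega,x+\sigma\omega')+4\lambda\sigma,$$
we obtain $\mathbb E_2(F_X)_-\lesssim\sigma$. As $|F|=F+2F_-$, it follows that $\mathbb E[\zeta_2(X)|F_X|]\lesssim\sigma$. By Lemma C.1,
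$$\mathbb E_3\mathbf 1\{X\text{ mixed}\}\lesssim\sigma. \tag{11}$$

*Step 3 (The label is constant near a pure point).* Let $\sigma'=\sigma/(10n)$ and $m=m_{\sigma'}$. Suppose $x$ is pure, $r(x)\ge3\rho$, and $|x'-x|\le\sigma'$. The ball $B(x',\sigma)$ contains $B(x,\sigma-\sigma')$, which has at least $0.9$ of the volume of $B(x,\sigma)$. Hence $Y_{x'+\sigma\omega}=y^*(x)$ with probability at least $0.8$.

For any label $y\ne y^*(x)$, we have $\langle\omega,y^*(x)-y\rangle\le-1/(10n\Lambda)$ with probability at least $0.4$. Both events therefore hold with probability at least $0.2$. Since $\lambda\sigma\le1/(20n\Lambda)$,
$$\frac{0.2\,\sigma}{20n\Lambda}\,\mathbb P\big(Y_{x'}\ne y^*(x)\big)\le\mathbb E\,\kappa(x',x'+\sigma\omega)\le\frac n\sigma\,\bar\kappa(x').$$
Use this at $x'=x$, and average it over $B(x,\sigma')$. The kernel $k_{\sigma'}$ is at most $n+2$ times the uniform density on that ball, and (8) is unchanged when $y^*(x)$ is subtracted from the labels. With (7) and (9), we get
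$$\mathbb E_3\big[\mathbf 1\{X\text{ pure}\}\,(|m(X)-Y|+\|Dm(X)\|)\big]\lesssim\sigma^3. \tag{12}$$
Everywhere, $\|Dm\|\lesssim1/\sigma$. Together with (11), this gives
$$\mathbb E_3|m(X)-Y|\lesssim\sigma,\qquad\mathbb E_3\|Dm(X)\|\lesssim1. \tag{13}$$

*Step 4 (The Jacobian is nearly positive semidefinite).* Let $\hat m(x)=m(x)+\lambda x$ and $J=D\hat m$. Put $x_1=x+\sigma'\omega$ and $x_2=x_1-2\sigma'\langle\omega,g\rangle g$. Reflection across $g^\perp$ preserves the law of $\omega$. For each fixed $g$, (8) therefore gives
$$\langle J(x)g,g\rangle=\frac{n+2}{4\sigma'^2}\,\mathbb E\big[\langle x_1-x_2,Y_{x_1}-Y_{x_2}\rangle+\lambda|x_1-x_2|^2\big]\ge-\frac{n+2}{4\sigma'^2}\,\mathbb E\,\kappa(x_1,x_2).$$
By (10), $\mathbb E_2\operatorname{neg}(J)\lesssim\sigma^3$. Since $\|J\|\lesssim1/\sigma$, it follows that $\mathbb E_2[\|J\|^{3/2}\operatorname{neg}(J)^{1/2}]\lesssim1$.

The quantity $Q(J)$ is a divergence:
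$$Q(D\hat m)=\operatorname{div}\big((\operatorname{div}\hat m)\,\hat m-(D\hat m)\,\hat m\big).$$
This is a direct computation for smooth fields, and it holds weakly for $C^1$ fields by mollification. On $\{r\ge\rho\}$ we have $|\hat m|\lesssim1$. Integrating against $\zeta_3p$ and using (13),
$$\mathbb E[\zeta_3\,Q(J)]\lesssim\mathbb E_3\|J\|\lesssim1 .$$
Lemma C.2 now gives $\mathbb E_4\operatorname{def}(J)^2\lesssim1$. Since $\operatorname{def}(Dm)\le\operatorname{def}(J)+\lambda$, the same bound holds for $Dm$. Apply the Cauchy–Schwarz inequality and (11) on the mixed points, and (12) on the pure points:
$$\mathbb E_4\operatorname{def}(Dm)\lesssim\sigma^{1/2}. \tag{14}$$

*Step 5 (Passing to global optimality).* Let $\tilde m=m*k_\tau*k_\tau$. Since $\int|\nabla k_\tau|\le(n+2)/\tau$, the matrix $D\tilde m$ is $O(\tau^{-2})$-Lipschitz. We have $2\tau\le\rho/2$. Convexity of $\operatorname{def}$, together with (7), (13) and (14), gives
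$$\mathbb E_5\operatorname{def}(D\tilde m)\lesssim\sigma^{1/2},\qquad\mathbb E_5|\tilde m(X)-Y|\lesssim\sigma+\tau. \tag{15}$$
For each $x$, the matrix $D\tilde m(x)+\eta I$ is singular for at most $n$ values of $\eta$. By Fubini's theorem, we can choose $\eta\in[\Lambda^{-5},2\Lambda^{-5}]$ so that it is invertible for a.e. $x$. Define
$$U(x)=\tilde m(x)+\eta x,\qquad\chi=\zeta_5\cdot\operatorname{clip}\big(2-4\operatorname{def}(D\tilde m)/\eta\big).$$
On $\operatorname{supp}\chi$ we have $\operatorname{def}(D\tilde m)\le\eta/2$, so Lemma C.3 applies.

The first factor of $\chi$ is $\rho^{-1}$-Lipschitz and differs from $1$ with probability at most $36\Lambda\rho^2$. The second is $O(\tau^{-2})$-Lipschitz. By (15) and Markov's inequality, it differs from $1$ on a subset of $\{r\ge5\rho\}$ of probability $O(\sigma^{1/2})$. Hence
$$\mathbb P(\chi<1)\le36\Lambda\rho^2+O(\sigma^{1/2}),\qquad\|\nabla\chi\|_{L^{4/3}(p)}\le15\Lambda\rho^{1/2}+O(\sigma^{1/8}).$$
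Lemma C.3 and (15) give $\mathbb E[\chi|\Phi-X|^2]\le\Lambda^{-6}+O(\sigma^{1/8})$. By the Cauchy–Schwarz inequality, and by (15) again,
$$
\begin{aligned}
\mathbb E|\Phi(X)-X|&\le\Lambda^{-3}+12\Lambda^{3/2}\rho+O(\sigma^{1/16}),\\
\|U(X)-Y\|_{L^2}&\le2\Lambda^{-4}+12\Lambda^{3/2}\rho+O(\sigma^{1/16}).
\end{aligned}
$$

Let $(X^\circ,Y^\circ)$ be any coupling of $p$ and $q$. Extend it by a variable $U^\circ$ such that $(Y^\circ,U^\circ)$ has the law of $(Y,U(X))$. Since $(\Phi(X),U(X))$ is optimal,
$$
\begin{aligned}
\mathbb E\langle X^\circ,Y^\circ\rangle&\le\mathbb E\langle\Phi(X),U(X)\rangle+\Lambda\|U(X)-Y\|_{L^2}\\
&\le\mathbb E\langle X,Y\rangle+\Lambda\,\mathbb E|\Phi(X)-X|+2\Lambda\|U(X)-Y\|_{L^2}.
\end{aligned}
$$
Thus $\Gamma(\gamma)\le1/(2\Lambda)+\Lambda^C\sigma^{1/16}$, with $C$ independent of $C_1$. A large enough $C_1$ gives $\Gamma(\gamma)\le1/\Lambda$, which proves Theorem 3.2. $\square$

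### C.4 The Convergence Rate

**Lemma C.5 (From cost to labels).** Let $\gamma$ be a coupling of a $\Lambda$-regular pair with optimal map $T^\star$. Then $\gamma\{Y\ne T^\star(X)\}\lesssim\Gamma(\gamma)^{1/3}$.

*Proof.* We may assume $0<\Gamma<1$. With optimal dual weights $w_y$, put $\psi(x)=\max_y\{\langle x,y\rangle-w_y\}$. The slack $\psi(X)-\langle X,Y\rangle+w_Y$ is nonnegative and has mean $\Gamma$. Set $t=\Gamma^{1/2}$, $h=2t\Lambda\sqrt n$ and $\rho=\Gamma^{1/6}$, and define $\zeta_1$ with this $\rho$.

Suppose $y\ne T^\star(x)$ has slack at most $t$. Some signed coordinate vector $z$ satisfies $\langle z,y-T^\star(x)\rangle\ge1/(\Lambda\sqrt n)$. Then
$$\psi(x+hz)+\psi(x-hz)-2\psi(x)\ge h\langle z,y-T^\star(x)\rangle-t\ge t .$$
This second difference is nonnegative at every $x$. Moving one difference onto the weight shows that its integral against $\zeta_1p$ is at most $\Lambda h^2\int|\nabla(\zeta_1p)|\le2\Lambda h^2/\rho$. Markov's inequality and a union bound over the coordinates give
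$$\gamma\{Y\ne T^\star(X)\}\le\frac\Gamma t+4\Lambda\rho^2+\frac{2n\Lambda h^2}{\rho t}\lesssim\Gamma^{1/3}.\qquad\square$$

*Proof of Theorem 3.1.* Take $\Lambda=25K^4L^3/\delta$. By Lemma A.1 the pair is $\Lambda$-regular in the chart, and the parameter $\lambda$ of Lemma C.4 is at most $\Lambda$. Since $\Gamma\le2\Lambda^2$, the numbers $\varepsilon_k=\Gamma(\gamma_k)/(4\Lambda^2)$ lie in $[0,1]$. By Lemma C.4, they are non-increasing for every sequence of directions.

Let $C_0\ge1$ be the constant in Theorem 3.2. If $\varepsilon_k>0$, then $\Gamma(\gamma_k)>\varepsilon_k$, so that theorem gives $\mathcal E_\lambda(\gamma_k)\ge(\varepsilon_k/\Lambda)^{C_0}$. The direction of round $k$ is independent of $\gamma_k$. Lemma C.4 and Jensen's inequality therefore give, for $k<N$,
$$\mathbb E\varepsilon_k-\mathbb E\varepsilon_{k+1}\ge\frac{(\mathbb E\varepsilon_k)^{C_0}}{8\Lambda^{C_0+2}}\ge\frac{(\mathbb E\varepsilon_N)^{C_0}}{8\Lambda^{C_0+2}}.$$
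Summing over $k$ yields $\mathbb E\,\Gamma(\gamma_N)\lesssim N^{-1/C_0}$. By monotonicity, $\Gamma(\gamma_N)\to0$ almost surely. Lemma C.5 and Jensen's inequality give both conclusions for the label error.

For the generator, suppose $\gamma_N(Y\ne T^\star(x)\mid X_0=x)<1/4$. In each token, the logarithm of a vertex has norm at most $\pi/2$. So $v(x,0)$ is at distance less than $\pi/4$ from $\log_xT^\star(x)$ in each token. The exponential map of the sphere is 1-Lipschitz, so the correct squared coordinate exceeds $1/2$, and $G_N(x)=T^\star(x)$. By Markov's inequality,
$$p_0\{G_N\ne T^\star\}\le4\,\gamma_N\{Y\ne T^\star(X_0)\}.\qquad\square$$

*Proof of Theorem 3.3.* The Gaussian satisfies (R1). It satisfies (R2) with $r(x)=1/(2+2|x|)$, because Markov's inequality gives $\mathbb P(r(X)\le\rho)\le8(n+1)\rho^2$. The first two paragraphs of the preceding proof apply with regularity parameter $\Lambda/\delta$. $\square$

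## Appendix D. Limitations

The theorems count exact reflow rounds. They do not account for training error or bound the size of the networks needed. In particular, they do not give a polynomial-time algorithm, and semi-discrete optimal transport is #P-hard in general [20]. The exponents produced by the proof are poor and have not been optimized, and we make no empirical claim. All of the guaranteed progress comes from the first leg of (2). For the geodesic leg, we prove only that it does not undo that progress.
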